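# A short proof that local minimizers are limit points of augmented Lagrangian schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Mito, Ramos and Secchin proved that every local minimizer of a continuously differentiable nonlinear program satisfies the sequential condition AL-AKKT, whichever bounded sequence of multiplier estimates is prescribed. We give a short proof of this theorem. It uses the monotonicity of the augmented Lagrangian in the penalty parameter to trap a minimizer inside a small sphere, so no convergence analysis of an algorithm is needed. From one further lemma we recover their two companion theorems: AL-AKKT points are exactly the feasible limit points of instances of the safeguarded augmented Lagrangian method, and AL-regularity is the weakest constraint qualification under which such points are KKT.

**Keywords:** Nonlinear optimization, Augmented Lagrangian methods, Sequential optimality conditions.

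**AMS subject classifications:** 90C46, 90C30, 65K05

## 1 Introduction

Consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\leqslant 0, \tag{NLP}$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$.

A local minimizer of (NLP) may violate the Karush-Kuhn-Tucker (KKT) conditions, but it always satisfies them approximately along some sequence [1]. Andreani, Haeser, Mito, Ramos and Secchin [2] showed that this sequence can be given the precise form produced by the safeguarded augmented Lagrangian method. They named the resulting condition AL-AKKT. Their main result [2, Theorem 2] says that it holds at every local minimizer, for every choice of safeguarded multipliers.

Their proof runs the algorithm on a regularized problem, solving each subproblem globally, and then analyses the run as in Birgin and Martínez [5, Theorem 5.2]. One rewrites the shifted penalty in terms of a feasibility-complementarity residual and takes an accumulation point of the iterates. One then shows that this point is feasible and equals the given minimizer, separately for bounded and for unbounded penalty parameters. The recent treatment of globally solved subproblems in [4, Theorems 3.3 and 3.5] has the same structure. The short penalty arguments of [1, 6, 7] avoid the two cases. However, they cover only zero multiplier estimates, and they still construct a sequence and then identify its accumulation points.

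We construct each term of the sequence on its own, with a fixed multiplier estimate, inside a ball of prescribed radius. Convergence then holds by construction, and no bound on the multipliers is used. Both ingredients are classical. Making a penalized function large on a small sphere, so as to force an interior minimizer, is the device in McShane's proof of the multiplier rule [8]. Monotonicity in the penalty parameter is a basic fact of Rockafellar's duality theory [9]. Our observation is that monotonicity lets McShane's device absorb the multiplier shifts, and that this proves the whole theorem.

### 1.1 Contributions of this article

- We prove [2, Theorem 2] without accumulation points, residual estimates or cases for the penalty sequence (Theorem 1). The argument also allows unbounded multiplier estimates.
- We prove that AL-AKKT describes the feasible limit points of the algorithm [2, Theorem 1], with a shorter construction of the required instance (Theorem 2).
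- From the lemma used in that construction, we read off the characterization of the weakest constraint qualification [2, Theorem 6] (Theorem 3).

All proofs are self-contained. The references serve only for attribution and comparison.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Minima of vectors and the positive part $[\cdot]_+$ are taken componentwise. The columns of $\nabla h(x)$ and $\nabla g(x)$ are the constraint gradients. Sequences are indexed by the positive integers, and multiplier estimates are pairs $\bar y=(\bar\lambda,\bar\mu)$ in $Y\doteq\mathbb R^m\times\mathbb R^p_+$. For a feasible $x^*$, let

$$K(x^*)\doteq\{\nabla h(x^*)\lambda+\nabla g(x^*)\mu \mid (\lambda,\mu)\in Y,\ \mu_j=0\text{ if }g_j(x^*)<0\}.$$

This is a convex cone, and $x^*$ is a KKT point exactly when $-\nabla f(x^*)\in K(x^*)$.

## 2 The PHR augmented Lagrangian

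For $\rho>0$ and $\bar y\in Y$, the Powell-Hestenes-Rockafellar (PHR) function is

$$L_{\rho,\bar y}(x)\doteq f(x)+\frac1{2\rho}\Big(\|\bar\lambda+\rho h(x)\|^2+\|[\bar\mu+\rho g(x)]_+\|^2\Big).$$

It is continuously differentiable, with

$$\nabla L_{\rho,\bar y}(x)=\nabla f(x)+\nabla h(x)\big(\bar\lambda+\rho h(x)\big)+\nabla g(x)[\bar\mu+\rho g(x)]_+. \tag{1}$$

### 2.1 The AL-AKKT condition

To a triple $(x^k,\rho_k,\bar y^k)\in\mathbb R^n\times(0,\infty)\times Y$ we attach the residual

$$V^k\doteq\big(h(x^k),\ \min\{-g(x^k),\bar\mu^k/\rho_k\}\big).$$

In view of (1), the following is [2, Definition 1].

**Definition 1.** *A point $x^*$ is* AL-AKKT *if there are triples $(x^k,\rho_k,\bar y^k)$, with $\{\bar y^k\}$ bounded, such that*

$$x^k\to x^*,\qquad \nabla L_{\rho_k,\bar y^k}(x^k)\to0,\qquad V^k\to0. \tag{2}$$

*We call such a sequence of triples a* certificate *for $x^*$.*

The last limit in (2) is often automatic. By continuity,

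$$V^k\to0\quad\text{whenever } x^k\to x^*,\ x^*\text{ is feasible, and }\bar\mu^k/\rho_k\to0. \tag{3}$$

### 2.2 Local minimizers are AL-AKKT

After subtracting a constant, which does not affect its gradient, the PHR function is monotone in $\rho$.

**Lemma 1.** *Fix $\bar y\in Y$ and $x\in\mathbb R^n$. Then $A_\rho(x)\doteq L_{\rho,\bar y}(x)-\|\bar y\|^2/(2\rho)$ is nondecreasing in $\rho$. As $\rho\to\infty$, it tends to $f(x)$ if $x$ is feasible and to $+\infty$ otherwise.*

*Proof.* Expand the squares. A constraint with value $t$ and multiplier estimate $b$ contributes $bt+\rho t^2/2$ to $A_\rho(x)-f(x)$, except that an inequality with $b+\rho t<0$ contributes $-b^2/(2\rho)$. Both expressions are nondecreasing in $\rho$, and they agree when $b+\rho t=0$. The contribution tends to $0$ if the constraint is satisfied and to $+\infty$ if it is violated. □

This is all the preparation that the main theorem requires.

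**Theorem 1.** *Let $x^*$ be a local minimizer of* (NLP) *and let $\{\bar y^k\}\subset Y$ be any sequence. Then there are points $x^k$ and parameters $\rho_k\to\infty$ satisfying* (2). *In particular, $x^*$ is AL-AKKT with any prescribed bounded sequence of multiplier estimates.*

*Proof.* Suppose that $x^*$ minimizes $f$ among the feasible points within distance $\delta>0$ of it. Fix $\bar y\in Y$ and $\varepsilon\in(0,\delta]$, and put $\varphi_\rho(x)\doteq A_\rho(x)+\|x-x^*\|^2$. By Lemma 1, the compact sets

$$C_\rho\doteq\{x \mid \|x-x^*\|=\varepsilon,\ \varphi_\rho(x)\leqslant f(x^*)\}$$

shrink as $\rho$ grows, and a point $x$ common to all of them would be feasible with $f(x)+\varepsilon^2\leqslant f(x^*)$. There is no such point, so $C_\rho$ is empty for all large $\rho$.

Lemma 1 also gives $\varphi_\rho(x^*)\leqslant f(x^*)$. Hence, for all large $\rho$, the minimum of $\varphi_\rho$ on the closed ball of radius $\varepsilon$ about $x^*$ is attained at an interior point $x$. There $\nabla\varphi_\rho(x)=0$, so

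$$\|\nabla L_{\rho,\bar y}(x)\|=2\|x-x^*\|<2\varepsilon. \tag{4}$$

Let $x^k$ be such a point for $\bar y=\bar y^k$, $\varepsilon=\delta/k$ and a sufficiently large $\rho_k\geqslant k(1+\|\bar y^k\|)$. Then (4) and (3) give (2). □

**Remark 1.** Optimality was used only on one sphere at a time, and so the proof also applies to a KKT point $x^*$. If $(\lambda^*,\mu^*)$ are its multipliers, then for feasible $x$,

$$f(x)\geqslant f(x)+h(x)^T\lambda^*+g(x)^T\mu^*=f(x^*)+o(\|x-x^*\|).$$

Given $\varepsilon>0$, choose $r\in(0,\varepsilon]$ such that $f(x)+\varepsilon r>f(x^*)$ for all feasible $x$ with $\|x-x^*\|=r$. The argument above, on this sphere and with $\varphi_\rho(x)=A_\rho(x)+(\varepsilon/r)\|x-x^*\|^2$, gives for every large $\rho$ a point with $\|x-x^*\|<\varepsilon$ and $\|\nabla L_{\rho,\bar y}(x)\|<2\varepsilon$. Taking $\bar y=0$ shows that the classical external penalty method can reach every KKT point. This is [2, Theorem 4], which is derived there from [3, Lemma 4.3].

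## 3 The limit points of the safeguarded method

Theorem 1 makes no reference to an algorithm. To complete the picture, we prove the two results of [2] that give it its algorithmic meaning. The method in question is the following.

---

**Algorithm 1** (ALGENCAN, in the form studied in [2])

**Input:** $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, positive tolerances $\varepsilon_k\to0$, a compact set $\mathcal B\subset Y$, and $\bar y^1\in\mathcal B$. For $k=1,2,\dots$:

**Step 1.** Find $x^k$ with $\|\nabla L_{\rho_k,\bar y^k}(x^k)\|_\infty\leqslant\varepsilon_k$.

**Step 2.** If $k=1$ or $\|V^k\|_\infty\leqslant\tau\|V^{k-1}\|_\infty$, keep $\rho_{k+1}=\rho_k$. Otherwise, pick $\rho_{k+1}\geqslant\gamma\rho_k$.

**Step 3.** Pick $\bar y^{k+1}\in\mathcal B$.

---

An *instance* is a choice of input together with sequences obeying these steps.

### 3.1 Certificates of points that are not KKT

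Let $P(x)\doteq\frac12\big(\|h(x)\|^2+\|[g(x)]_+\|^2\big)$. Its gradient

$$\nabla P(x)=\nabla h(x)h(x)+\nabla g(x)[g(x)]_+$$

is continuous and vanishes on the feasible set. Since $\|V^k\|^2\geqslant2P(x^k)$, AL-AKKT points are feasible, and $V^k\neq0$ whenever $x^k$ is infeasible.

The splitting of the gradient used below comes from the proof of [2, Theorem 6]. Stating its consequence for points that are not KKT lets it serve both remaining theorems.

**Lemma 2.** *If $x^*$ is AL-AKKT but not KKT, then every certificate for $x^*$ has a subsequence along which each $x^k$ is infeasible, $\rho_k\to\infty$, and $\rho_k\nabla P(x^k)$ converges to some $w\notin K(x^*)$.*

*Proof.* Put $\nu^k\doteq[\bar\mu^k+\rho_kg(x^k)]_+-\rho_k[g(x^k)]_+$, so that $0\leqslant\nu^k\leqslant\bar\mu^k$. By (1),

$$\nabla L_{\rho_k,\bar y^k}(x^k)=\nabla f(x^k)+\rho_k\nabla P(x^k)+\big(\nabla h(x^k)\bar\lambda^k+\nabla g(x^k)\nu^k\big). \tag{5}$$

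If $g_j(x^*)<0$, then $V^k\to0$ forces $\bar\mu_j^k/\rho_k<-g_j(x^k)$, and hence $\nu_j^k=0$, for large $k$. Pass to a subsequence on which the bounded sequence $(\bar\lambda^k,\nu^k)$ converges. The last parenthesis in (5) then tends to some $v\in K(x^*)$, and so

$$\rho_k\nabla P(x^k)\to w\doteq-\nabla f(x^*)-v.$$

As $K(x^*)$ is closed under addition and does not contain $-\nabla f(x^*)$, we have $w\notin K(x^*)$. In particular $w\neq0$. Thus $\nabla P(x^k)\neq0$ for large $k$, which makes $x^k$ infeasible. Finally, $\nabla P(x^k)\to0$ forces $\rho_k\to\infty$. □

### 3.2 From certificates to instances

A certificate need not obey Step 2. As in [2], we repair this by repeating terms, but we let Step 2 itself decide when to repeat. The repetition argument needs $V^k\neq0$, which Lemma 2 provides.

**Theorem 2.** *Let $x^*$ be AL-AKKT. For any $\tau\in(0,1)$, $\gamma>1$ and $\rho_1>0$, some instance of Algorithm 1 with these parameters has $x^k\to x^*$. Conversely, a feasible accumulation point of any instance is AL-AKKT.*

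*Proof.* If $x^*$ is KKT with multipliers $y^*$, use the constant triple $(x^*,\rho_1,y^*)$, with $\mathcal B=\{y^*\}$ and $\varepsilon_k=1/k$. Both the gradient (1) and $V^k$ vanish, so this is an instance.

Otherwise, Lemma 2 gives a certificate $(z^j,r_j,u^j)$ with $r_j\to\infty$ and every $z^j$ infeasible. We may reset $r_1$ to $\rho_1$. At iteration $k$, use the triple of index $j(k)$, where $j(1)=1$ and:

- if the test in Step 2 succeeds, then $j(k+1)=j(k)$;
- if it fails, then $j(k+1)$ is the first $j>j(k)$ with $r_j\geqslant\gamma r_{j(k)}$.

After a repetition we have $V^{k+1}=V^k\neq0$, so the next test fails. Therefore $j(k)\to\infty$. It follows that $x^k\to x^*$ and that $\varepsilon_k\doteq\|\nabla L_{\rho_k,\bar y^k}(x^k)\|_\infty+1/k\to0$. With these tolerances, and with $\mathcal B$ the closure of $\{u^j\}$, we have an instance.

For the converse, take a subsequence of an instance that converges to a feasible point. By Steps 1 and 3, only $V^k\to0$ remains to be checked. If the test fails finitely often, then $V^k\to0$ geometrically. If not, then $\rho_k\to\infty$ and (3) applies to the subsequence. □

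Theorems 1 and 2 together show that every local minimizer is the limit of an instance of Algorithm 1.

**Remark 2.** As in [2, Theorem 1], the tolerances and multipliers of the instance are chosen in the construction, and the multipliers need not match those of the given certificate index by index. The particular certificate built in the proof of [2, Theorem 2] already obeys Step 2. That property is not part of the statement of that theorem, and we do not claim it for the certificate of Theorem 1.

### 3.3 The weakest constraint qualification

In our notation, [2, Definition 3] reads as follows.

**Definition 2.** *A feasible point $x^*$ is* AL-regular *if $K(x^*)$ contains every limit of $\rho_k\nabla P(x^k)$ with $x^k\to x^*$ and $\rho_k\to\infty$.*

**Theorem 3.** *A feasible point $x^*$ is AL-regular if, and only if, it is KKT for every continuously differentiable objective for which it is AL-AKKT.*

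*Proof.* By Lemma 2, a point that is AL-AKKT but not KKT is not AL-regular. For the other direction we argue as in [2]. Suppose that $\rho_k\nabla P(x^k)\to w\notin K(x^*)$ with $x^k\to x^*$ and $\rho_k\to\infty$, and take $f(x)=-w^Tx$. By (1) and (3), the triples $(x^k,\rho_k,0)$ form a certificate for $x^*$, whereas $-\nabla f(x^*)=w\notin K(x^*)$. □

With Theorem 2, this identifies AL-regularity as the weakest condition on the constraints at a feasible point $x^*$ which guarantees, for every objective, that $x^*$ is KKT whenever an instance of Algorithm 1 accumulates at it.

## 4 Conclusions

The necessity of AL-AKKT does not depend on the dynamics of the augmented Lagrangian method. It follows from a fact about a single subproblem: for a fixed multiplier estimate and every sufficiently large penalty parameter, the PHR function has an almost stationary point close to a given local minimizer. Proving this takes only monotonicity, compactness and Fermat's rule. Boundedness of the multipliers and the penalty update rule matter only afterwards, when the condition is related to the algorithm and to the KKT conditions.
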